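# The Statistical Resolution of Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every directed acyclic graph, how much of its structure can be learned from a sample of a given size. We consider strongly faithful distributions of bounded density on a fixed set of variables, each having q values. For every graph G and integer k, a recursion over autonomous sub-structures defines a supergraph $G^{[k]}$. Its pattern can be learned from $O(q^{k+2})$ cases, while no method can tell G from $G^{[k]}$ using $o(q^{(k+1)/2})$ cases. This gives the sample cost of identifying any structure, and of certifying any missing edge, missing causal path or d-separation, up to a factor of two and an additive constant in the exponent. We call the governing quantity the statistical resolution. It can be arbitrarily smaller than both the d-separation resolution and the number of parents. Some structures have a node with d parents and cannot be identified by independence tests of order below d, yet are identified from $O(q^4)$ cases.

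## 1 INTRODUCTION

Constraint-based algorithms learn a Bayesian network (BN) structure from conditional independence (CI) tests [Spirtes et al., 2000]. A test of order k conditions on k variables, so its contingency table grows exponentially with k. To reduce this curse of dimensionality, Yehezkel and Lerner [2005] proposed recursive autonomy identification (RAI), which learns ancestors first and conditions only on potential parents. They measured progress by the d-separation resolution, the size of the smallest set separating two nodes. Their work raises the question of whether the curse belongs to the tests or to the structure itself.

Later work answers neighbouring questions. Wienöbst and Liśkiewicz [2020] and Kocaoglu [2023] characterize what a CI oracle of bounded order reveals. Shiragur et al. [2024] and Franquesa Monés et al. [2026] reduce the number of oracle calls by growing ancestral sets. These results do not restrict methods that use the data directly, such as search-and-score. On the statistical side, a general CI test needs a sample that grows polynomially with the number of conditioning configurations [Canonne et al., 2018; see also Shah and Peters, 2020]. Sample bounds for BNs are mostly worst-case bounds over graphs of a given in-degree [Ghoshal and Honorio, 2017; Canonne et al., 2017]. Gao et al. [2025] show that learning poly-forests has the same minimax rate as CI testing. For density estimation on a known undirected graph, the largest clique sets the rate [Vandermeulen et al., 2024].

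We answer the question for each directed acyclic graph (DAG) separately, with no known node ordering and no restriction on the method or on the competing structures. Neither the size of the condition sets nor the size of the families determines the sample cost. A condition set is expensive only when a chain of strongly overlapping families joins it to the potential parents of the tested node. Section 2 defines these notions, Section 3 states and proves the main theorem, Section 4 derives consequences and Section 5 discusses limitations.

## 2 PRELIMINARIES

Let V be a set of n nodes. In a DAG, Pa(w) is the set of parents of w and Fa(w) = Pa(w) ∪ {w} is its family. An(R) is the set of ancestors of R, including R. A subscript names the graph when needed. A set A is *autonomous* if An(A) = A, and G[A] is the sub-structure it induces. C+R denotes the DAG C with a new sink whose parents are R.

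A walk may repeat nodes and edges. It is *S-open* if its ends are outside S and an interior position is a collider exactly when its node is in S. Two nodes are d-connected given S if and only if an S-open walk joins them [Shachter, 1998]. Two open walks that meet at a node combine into an open walk unless both have an arrowhead there.

We write G ~ H for Markov equivalence and call an equivalence class a *pattern*. We use the following standard facts.

- G ~ H if and only if they have the same adjacencies and V-structures [Verma and Pearl, 1990]. This holds if and only if they are linked by reversals of covered edges, i.e., edges x→y with Pa(y) = Fa(x) [Chickering, 1995].
- A DAG without V-structures has a chordal skeleton. A chordal graph can be directed acyclically, without V-structures, so that any chosen clique comes first. Any two of its non-adjacent nodes are separated by the intersection of two distinct maximal cliques [Blair and Peyton, 1993].

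Fix B ≥ 1 and 0 < λ ≤ 1. **All constants, including those in O(·), may depend on n, B and λ, but not on q.**

**Definition 1:** $\mathcal M_q(G)$ is the set of distributions P on $\{1,\dots,q\}^V$ such that

- P factorizes according to G;
- no configuration has probability above $Bq^{-n}$;
- the conditional mutual information I(x;y|S) is at least λ bits whenever x and y are d-connected given S.

The second condition is the discrete form of a bounded density. The third is strong faithfulness [Zhang and Spirtes, 2003], stated for mutual information. The class depends only on the pattern of G.

**Definition 2:** A *chain* from a node set R to a node set S is a sequence $R=F_0,F_1,\dots,F_r,F_{r+1}=S$, with r ≥ 0, in which $F_1,\dots,F_r$ are families of nodes of An(R). Its width is $\min_i|F_i\cap F_{i+1}|$. The *effective order* ω(R,S) is the largest width of such a chain. For a fixed integer k ≥ 0, S is *light* for R if ω(R,S) ≤ k, and *heavy* otherwise.

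Clearly |R∩S| ≤ ω(R,S) ≤ |S|, and ω is monotone in both arguments. It depends only on the sub-structure on An(R) and on S∩An(R). Joining two chains at Fa(w) gives the following rule.

> **(T)** If w ∈ An(R), Fa(w) is heavy for R, and S is heavy for Pa(w), then S is heavy for R.

**Definition 3:** In a DAG C, $\mathrm{Con}_S(R)$ is the set of nodes joined to a node of R by an S-open walk, possibly of length zero. These are the nodes d-connected to the sink of C+R. A set Π ⊇ R is an *extension* of R if $\mathrm{Con}_S(\Pi)=\mathrm{Con}_S(R)$ for every S that is light for Π.

**Definition 4:** A DAG K on V is a *cover* of G if, for every w, the set $\mathrm{Pa}_K(w)$ is an extension of $\mathrm{Pa}_G(w)$ in K.

Thus a cover adds only parents that no light condition set exposes.

## 3 THE STRUCTURE RESOLVED BY A SAMPLE

Section 3.1 constructs a particular cover $G^{[k]}$ of G. Our main result is the following.

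**Theorem:** There is a number $B_0(n)$ such that, for $B\ge B_0(n)$, there are $c_1,c_2,q_0>0$ for which the following statements hold for all 0 ≤ k ≤ n and $q\ge q_0$.

**(a)** One estimator, given $N\ge c_1(q^{k+2}+\log(1/\delta))$ independent cases from any $P\in\mathcal M_q(G)$ for any DAG G, returns the pattern of $G^{[k]}$ with probability at least 1−δ.

**(b)** Let G be any DAG and let $N\le c_2q^{(k+1)/2}$. No test on N cases accepts with probability at least 2/3 throughout one of $\mathcal M_q(G)$ and $\mathcal M_q(G^{[k]})$, and at most 1/3 throughout the other.

### 3.1 THE RESOLVE ALGORITHM

We first record the properties of extensions and covers.

**Lemma 1:**

(a) In Definition 3 it suffices to check condition sets and nodes inside An(Π). Hence being an extension depends only on C[An(Π)].

(b) Every R has a largest extension cl(R). The map cl is monotone, and cl(Π) = cl(R) for every extension Π of R. If |R| ≤ k then cl(R) = R.

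(c) Markov equivalent DAGs have the same extensions.

**Proof:** (a) Let X = An(Π). If S ⊆ X, an S-open walk that leaves X cannot return, because that needs a collider outside X. So the restricted condition says that Π extends R in C[X].

Assume the restricted condition. Take any light S and an S-open walk starting in Π. Its maximal initial segment inside X ends at a node z, which either ends the walk or carries the tail of the next edge. Replace this segment by an open walk in C[X] from R to z. The result is open.

(b) $\mathrm{Con}_S$ preserves unions, and a set that is light for Π is light for the subsets of Π. Consequently, if Π extends R and Π′ extends R′, then Π∪Π′ extends R∪R′. Also, an extension of an extension is an extension. These two facts give all claims but the last. For the last, S = R is light and $\mathrm{Con}_R(R)$ is empty.

(c) Let C′ arise from C by reversing a covered edge x→y, and let $Z=\mathrm{Pa}_C(x)$. The sets $\mathrm{Con}_S$ do not change. The sets $X=\mathrm{An}_C(\Pi)$ and $X'=\mathrm{An}_{C'}(\Pi)$ agree outside {x,y}. Up to exchanging the graphs, there are two cases.

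In the first, X = X′ contains both or neither of x and y. Then ω(Π,·) is unchanged, since the families Z∪{x} and Z∪{y} can be replaced in any chain by Z∪{x,y}.

In the second, x ∈ X, y ∉ X and X′ = X∪{y}. The same replacement gives $\omega_C\le\omega_{C'}$. Here y lies neither in Π nor in the family of a node of X∖{x}. Given a chain in C′ to a set S ⊆ X, make the replacement, remove repetitions and delete y. This gives a chain in C of no smaller width. So $\omega_C(\Pi,S)=\omega_{C'}(\Pi,S)$ for S ⊆ X, and (a) completes the proof. ∎

To *revert* a node of a cover of G means to give it back its parents in G.

**Lemma 2:** Let K cover G. Reverting any set of nodes w for which S is light for $\mathrm{Pa}_K(w)$ changes no d-connection given S. In particular, K and G have the same d-separations of order at most k.

**Proof:** Revert the nodes in reverse topological order. When w is treated, the sub-structure on $X=\mathrm{An}_K(\mathrm{Pa}_K(w))$ is still intact. Suppose an open walk uses an edge u→w that is not in G. Follow the walk from u, away from this edge, for as long as it stays in X. As in Lemma 1(a), replace this segment by one that starts at a parent of w in G, and enter w from that parent. Repeat until no such edge is used. ∎

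**Lemma 3:** Let K cover G, and let w be an ancestor of u in K but not in G. Then some node b ≠ w on a directed path of K from w to u satisfies $\mathrm{Pa}_K(b)\ne\mathrm{Pa}_G(b)$, and $\mathrm{Pa}_K(w)$ is heavy for $\mathrm{Pa}_K(b)$.

**Proof:** Otherwise, revert all nodes other than w on these paths. By Lemma 2, w stays d-connected to u given its own parents $\mathrm{Pa}_K(w)$. So u is still a descendant of w. The directed path showing this lies in G, a contradiction. ∎

Figure 1 defines $G^{[k]}$. Like RAI, the procedure completes an autonomous sub-structure before turning to its descendants. Its input is a graph, and the estimator that applies it to data is given in Section 3.2.

> **Main function** $G^{[k]}$ = Resolve(k,G). Start with K = G and A = ∅.
>
> **Exit condition.** If A = V, return K.
>
> **A. Potential parents.** For every v ∉ A:
> 1. Let R(v) be the set of nodes of A having a directed path to v whose other nodes are outside A.
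> 2. Let Π(v) = cl(R(v)), computed in K[A].
>
> **B. Candidates.** Let Π be a smallest set among the Π(v), breaking ties by a fixed ordering of the subsets of V. Let W = {v ∉ A : Π(v) = Π}.
>
> **C. Growing a sub-structure.** Set W₀ = ∅. Visit the nodes v ∈ W in a fixed topological order of G, and let $Y=\mathrm{Pa}_G(v)\cap W$.
> 1. Skip v unless Y is a clique of K[W₀], possibly empty.
> 2. If $|\mathrm{Pa}_G(v)|\le k$, add v to W₀ when $\Pi\subseteq\mathrm{Pa}_G(v)$, and skip it otherwise.
> 3. If $|\mathrm{Pa}_G(v)|>k$, take a maximal clique Q ⊇ Y of K[W₀], set $\mathrm{Pa}_K(v)=\Pi\cup Q$, and add v to W₀.
>
> **D. Recursion.** Replace A by A∪W₀ and repeat.
>
> *Figure 1: The Resolve algorithm*

**Lemma 4:** In every iteration W₀ is non-empty, K remains a cover of G, and A∪W₀ is autonomous in K. The parents of each node of W₀ are Π together with a clique of K[W₀]. Any two non-adjacent nodes of W₀ are d-separated in K by a set S with Π ⊆ S ⊆ Π∪W₀ and |S| ≤ k.

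**Proof:** If w ∉ A is a parent of v ∈ W, then R(w) ⊆ R(v). Thus Π(w) ⊆ Π, and w ∈ W by minimality. Hence $\mathrm{Pa}_G(v)\subseteq\Pi\cup Y$. It follows that stage C only adds edges, keeps K acyclic and keeps A∪W₀ autonomous. The first visited node has parents R(v), and it is accepted by Lemma 1(b).

The form of the parent sets is immediate. It shows that K[W₀] has no V-structures, and that we may place any clique of it first without changing the pattern of K.

Distinct maximal cliques Q, Q′ of K[W₀] always satisfy |Π|+|Q∩Q′| ≤ k. Indeed, a new node either enlarges a maximal clique or is attached in step C2 to a clique Y with |Π|+|Y| ≤ k. Moralizing K[A∪W₀] adds no edge inside W₀ and joins W₀ to no node of A∖Π. So a set of the form Π∪(Q∩Q′) separates any two non-adjacent nodes of W₀.

It remains to show that Π∪Q extends $R=\mathrm{Pa}_G(v)$ in step C3. By Lemma 1 we may place Q first and work inside An(Π)∪Q. Let S be light for Π∪Q. Since |R| > k, there is a node r ∈ R∖S, which we choose in Q if possible.

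Every node of Q∖S equals r or is adjacent to it. Any other node of $\mathrm{Con}_S(\Pi\cup Q)$ is reached from some z ∈ Π by an open walk inside A, obtained by keeping only the final segment in A. There are three cases.

- If r ∈ Q, prefix this walk by r←z.
- If r ∈ Π and some node s lies in S∩Q, prefix it by r→s←z.
- Otherwise Y is empty. Then R = R(v), and Π already extends R.

In each case the node lies in $\mathrm{Con}_S(R)$. Later steps do not alter the ancestors of v, so the extension property persists. ∎

### 3.2 CORRECTNESS

A *cylinder intersection* is an intersection of events, each depending on at most k+2 variables. Let Δ(P,P′) be the largest value of |P(Z)−P′(Z)| over cylinder intersections Z. This is a hypergraph version of the cut norm of Frieze and Kannan [1999]. One cylinder intersection may involve all the variables.

**Proposition 1:** There is ε > 0, independent of q, with the following property. If $P\in\mathcal M_q(G)$, $P'\in\mathcal M_q(H)$ and Δ(P,P′) < ε, then $G^{[k]}\sim H^{[k]}$.

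Part (a) of the Theorem follows by minimum distance estimation [Yatracos, 1985]. There are at most $2^{2^nq^{k+2}}$ cylinder intersections. By Hoeffding's inequality and a union bound, the empirical distribution is within ε/3 of P with probability 1−δ, when $c_1$ is large enough. Over all H and all $P'\in\mathcal M_q(H)$, choose a pair whose distance from the empirical distribution is within 1/N < ε/3 of the infimum. Return the pattern of $H^{[k]}$. It is correct because Δ(P,P′) < ε.

**Proof of Proposition 1:** There are finitely many pairs of DAGs. So it suffices to fix G and H, take sequences $P_j\in\mathcal M_{q_j}(G)$ and $P'_j\in\mathcal M_{q_j}(H)$ with $\Delta(P_j,P'_j)\to0$, and prove $G^{[k]}\sim H^{[k]}$.

**Passing to the limit.** Let Ω be the ultraproduct of the sets $\{1,\dots,q_j\}$ along a non-principal ultrafilter. For J ⊆ V, let $\mathcal B_J$ be the σ-algebra on $\Omega^V$ generated by ultraproducts of events depending only on the coordinates in J. We use these standard facts [Elek and Szegedy, 2012].

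- The uniform measures induce a probability measure on $\mathcal B_V$. All integrals and expectations below refer to it.
- The ultralimit of uniformly bounded functions of the coordinates in J is $\mathcal B_J$-measurable. Its integral is the ultralimit of their integrals.
- Fubini's theorem holds. Fixing, or integrating out, the coordinates outside J turns a $\mathcal B_L$-measurable function into a $\mathcal B_{J\cap L}$-measurable one.

For a collection $\mathcal D$ of subsets of V, let $\mathcal B_{\mathcal D}$ be generated by the $\mathcal B_J$ with $J\in\mathcal D$. The next lemma is a form of the independence principle of Elek and Szegedy.

**Lemma 5:** If $\mathcal D$ and $\mathcal E$ are non-empty and closed under taking subsets, then $\mathcal B_{\mathcal D}$ and $\mathcal B_{\mathcal E}$ are independent given $\mathcal B_{\mathcal D\cap\mathcal E}$.

**Proof:** For non-empty J, let ∂J be the collection of its proper subsets and $\mathcal C$ the collection of sets not containing J. Let f be bounded and $\mathcal B_J$-measurable with $E[f|\mathcal B_{\partial J}]=0$. Let g be bounded and $\mathcal B_{\mathcal C}$-measurable. Fixing the coordinates outside J makes g measurable for $\mathcal B_{\partial J}$, so ∫fg = 0. Thus $\mathcal B_J$ and $\mathcal B_{\mathcal C}$ are independent given $\mathcal B_{\partial J}$.

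Now add the members J of $\mathcal D\setminus\mathcal E$ to $\mathcal D\cap\mathcal E$ in order of size. At each step the current collection contains ∂J, and both it and $\mathcal E$ lie in $\mathcal C$. So $\mathcal B_J$ is independent of $\mathcal B_{\mathcal E}$ given the current σ-algebra. Contraction gives the claim. ∎

Let $\mathcal V$ be generated by the $\mathcal B_J$ with |J| ≤ k+2, and write $\bar f=E[f|\mathcal V]$. Let p and p′ be the ultralimits of the densities $q_j^nP_j$ and $q_j^nP'_j$, which are bounded by B. Write $p_J$ for a marginal. These limits have three properties.

**(L1) Factorizations persist.** Suppose the marginals of all $P_j$ on a set U factorize according to a DAG. Then $p_U=\prod_w f_w$, where $f_w=p_{\mathrm{Fa}(w)}/p_{\mathrm{Pa}(w)}$, and $f_w=1$ where the denominator vanishes. Indeed, if J is the set of predecessors of w, the identity $p_{J\cup\{w\}}p_{\mathrm{Pa}(w)}=p_Jp_{\mathrm{Fa}(w)}$ passes to the limit. The same holds for p′.

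**(L2) Faithfulness persists.** Conditional mutual information is a signed sum of integrals of $p_J\log p_J$, so it passes to the limit. Hence p is faithful to G, and p′ to H.

**(L3) $\bar p_J=\bar p'_J$ for every J.** By Lemma 5, $\bar p_J$ is the conditional expectation of $p_J$ given the $\mathcal B_L$ with L ⊆ J and |L| ≤ k+2. In particular it is $\mathcal B_J$-measurable. That σ-algebra is generated by the π-system of ultraproducts of cylinder intersections on J, on which p and p′ have equal integrals.

For |J| ≤ k+2, (L3) says that $p_J=p'_J$. So **G and H have the same d-separations of order at most k**.

**Exchanging mechanisms.** The next lemma reaches independencies of high order and low effective order. Its splitting of the density resembles the c-component factorization of Tian and Pearl [2002].

**Lemma 6:** Let C be a DAG on A, let v ∉ A, and let Π = R∪R′ ⊆ A. Suppose the marginals of $P_j$ and $P'_j$ on A∪{v} factorize according to C+R and C+R′ respectively, with sink v. Let S ⊆ An(Π) be light for Π. If z ∈ An(Π)∖S and $z\notin\mathrm{Con}_S(R)$, then z and v are independent given S under p′.

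**Proof:** Work on U = An(Π)∪{v}, where both factorizations still hold. Regard Π∪{v} as the family of v, and put T = S∪{z,v}. Let D consist of v and the nodes of An(Π) whose families are heavy for Π.

A family of a node in D shares at most k nodes with any family of a node in U∖D, and at most k nodes with S. Otherwise a chain of width above k could be prolonged. It therefore shares at most k+2 nodes with T.

Let $\mathcal D$ consist of the subsets of the families of D. Let $\mathcal E$ consist of the subsets of T and of the families of U∖D. Add to both collections all sets of size at most k+2. Their intersection is then exactly the collection of these small sets. By Lemma 5, $\mathcal B_{\mathcal D}$ and $\mathcal B_{\mathcal E}$ are independent given $\mathcal V$.

Let $U_i$ be the first i nodes in a topological order with v last. Write $p_{U_i}=\alpha_i\beta_i$, where $\alpha_i$ collects the factors of nodes in D and $\beta_i$ the others. Use primes for p′, and drop the index when $U_i=U$. Each of these products is non-negative with integral one. Conditional independence and (L3) give

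$$\bar\alpha_i\bar\beta_i=\bar p_{U_i}=\bar p'_{U_i}=\bar\alpha'_i\bar\beta'_i .$$

The set $\{\bar p'_{U_i}=0\}$ belongs to both $\mathcal B_{U_i}$ and $\mathcal V$ and has p′-probability zero. Hence all the displayed products are positive almost everywhere on $Z=\{\bar p'_U>0\}$. From i−1 to i, either α and α′ stay unchanged, or β and β′ do. By induction on i, $\bar\alpha_i=\bar\alpha'_i$ and $\bar\beta_i=\bar\beta'_i$ on Z.

Outside Z, the function $\bar\alpha'\beta'$ vanishes, since its conditional expectation is $\bar p'_U$. Therefore $\bar\alpha\beta'\ge\bar\alpha'\beta'$ almost everywhere. Both sides have integral one. For the left side this holds because $\int\bar\alpha\beta'=\int\alpha\beta'$, and αβ′ is a product of conditional densities for C+R restricted to U. So the two sides are equal.

For bounded $\mathcal B_T$-measurable g, the function β′g is $\mathcal B_{\mathcal E}$-measurable. Thus

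$$\int\alpha\beta'g=\int\bar\alpha\beta'g=\int\bar\alpha'\beta'g=\int p'_Ug .$$

So p′ and αβ′ have the same marginal on T. In C+R the set S d-separates z from v, so they are independent given S under αβ′. The usual proof of this implication needs only Fubini's theorem. ∎

**Comparing the two runs.** Run Resolve on G and on H, with current graphs K and K′. We prove by induction that each iteration starts with the same set A in both runs, and that K[A] ~ K′[A].

*Base case:* A is empty.

*Inductive case, stages A and B:* Fix v ∉ A. Let R and R′ be the sets R(v) of the two runs. Put $\Gamma=R\cup R'$ and C = K′[A]. Ancestors, families and lightness refer to C.

In G, the set R d-separates v from A∖R. Moreover G[A] is a subgraph of K[A] ~ C. So the marginal of $P_j$ on A∪{v} factorizes according to C+R. Likewise, that of $P'_j$ factorizes according to C+R′. Lemma 6 and (L2) give:

> **(∗)** If S ⊆ An(Γ) is light for Γ, and z ∈ An(Γ) has a directed path to v in H that avoids S, then $z\in\mathrm{Con}_S(R)$.

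Let L = An(Γ)∖An(R). We first show, in reverse topological order, that Pa(w) is heavy for Γ for every w ∈ L. Such a node w is an ancestor of v in K′.

- Suppose w is an ancestor of v in H. The path avoids S = Pa(w). Also $w\notin\mathrm{Con}_S(R)$, because the sink of C+R is not a descendant of w. By (∗), S is heavy.
- Otherwise apply Lemma 3 to the cover K′ of H. The resulting node b has modified parents, so it lies in A. It is an ancestor of v and a proper descendant of w, so it is a later node of L. Then Fa(b) is heavy for Γ, and (T) applies.

Now let S ⊆ An(Γ) be light for Γ, and let $x\in\mathrm{Con}_S(R')$. By (T), S is light for Pa(w) for every w ∈ L. Revert L in K′. By Lemma 2, an S-open walk from v to x remains.

Follow this walk from v for as long as it moves from child to parent, stopping earlier if it reaches An(R). Let z be the node where we stop. There are no colliders outside A, so z and the rest of the walk lie in A. Every node before z is outside A or in L. Hence the part already traversed is a directed path of H from z to v, and it avoids S. By (∗), an open walk in C+R joins the sink to z.

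If the rest of the walk is empty or has a tail at z, the two walks combine. Otherwise we stopped because z ∈ An(R). Take a directed path in C+R from z to the sink.

- If it avoids S, use it as the walk from the sink to z.
- If it meets S, insert between the two walks a detour from z down to its first node in S and back.

In all cases $x\in\mathrm{Con}_S(R)$. By Lemma 1(a), Γ extends R. By symmetry and Lemma 1(c), it also extends R′. Thus cl(R) = cl(Γ) = cl(R′). Both runs therefore choose the same Π and W.

*Inductive case, stage C:* Let W₀ and W₀′ be the accepted sets, and let K and K′ now denote the graphs after this stage. By Lemma 2 they have the same d-separations of order at most k.

Suppose u ∈ W₀′∖W₀. Placing u first in W₀′ gives a DAG K″ ~ K′ in which the parents of u are exactly Π. Let v be the earliest node of $\mathrm{An}_G(u)\cap(W\setminus W_0)$. All its parents in W belong to W₀. A directed path of G from v to u avoids the autonomous set A∪W₀. The node v was skipped for one of two reasons.

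1. It has parents x, y ∈ W₀ that are non-adjacent in K. Take the separator S ⊇ Π of Lemma 4. Both x and y are d-connected to u given S in K, and hence in K″. All parents of u in K″ lie in S, so both walks have a tail at u. They combine to connect x and y, a contradiction.

2. The set $S=\mathrm{Pa}_G(v)$ has size at most k, and Π∖S is non-empty. In K, and hence in K″, S separates v from each node of Π∖S, while v equals u or is d-connected to it. But an open walk from v to u in K″ either arrives from a node of Π∖S or can be prolonged to one. This is again a contradiction.

By symmetry W₀ = W₀′. By Lemma 4, two nodes of this set are adjacent, in either graph, exactly when no set of size at most k separates them. The V-structures centred in W₀ are those formed by non-adjacent pairs of Π. Hence K[A∪W₀] ~ K′[A∪W₀]. This completes the induction and proves Proposition 1. ∎

### 3.3 OPTIMALITY

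Part (b) of the Theorem follows from a statement about all covers.

**Proposition 2:** Let K cover G, and let $B\ge B_0(n)$ and $q\ge q_0(n)$. There are $P\in\mathcal M_q(G)$ and a random $P^*\in\mathcal M_q(K)$ with the following property. The law of N cases from P, and the law of N cases from one draw of $P^*$, are at total variation distance $O(N^2/q^{k+1})$.

The construction hides the extra edges with one-time pads. It combines key relaying by public messages, familiar from secret key agreement [Csiszár and Narayan, 2004], with a collision argument from distribution testing [cf. Paninski, 2008].

**Proof:** The value of each node consists of a *label*, drawn independently and uniformly from {1,…,m}, and several bits. Sums of bits are taken modulo 2.

A *key* on a set J of k+1 nodes is a Boolean function of their labels. Its table is drawn uniformly at random, independently for each key and once for the whole sample. A node w *can compute* a bit if, given the tables, that bit is a function of the labels in $\mathrm{Fa}_K(w)$ and the bits of $\mathrm{Pa}_K(w)$.

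A *channel* is a directed path of G, possibly a single node, with one new bit at each node. The first node computes a sum of keys, and the others copy it. We call this sum the value of the channel.

**Lemma 7:** Let $F_0=\mathrm{Pa}_K(v)$. Let $F_1,\dots,F_r$ be the families in K of nodes $w_1,\dots,w_r\in\mathrm{An}_K(F_0)$, with $|F_{i-1}\cap F_i|>k$. Let h be a sum of existing keys on subsets of $F_r$. Then new keys and channels can be added so that v can compute h. The values of the new channels are linearly independent modulo the span of the existing keys.

**Proof:** We use induction on v in a topological order of K. If r = 0 there is nothing to add. Otherwise, for 0 ≤ i < r, create a key $h_i$ on a subset of $F_i\cap F_{i+1}$, and put $h_r=h$. The sums $g_i=h_{i-1}+h_i$, for 1 ≤ i ≤ r, are linearly independent modulo the existing keys. The node $w_i$ can compute $g_i$, the node v can compute $h_0$, and $h=h_0+\sum_i g_i$. So it suffices to carry each $g_i$ to a parent of v.

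Choose $u\in F_0$ with $w_i\in\mathrm{An}_K(u)$. If $w_i\in\mathrm{An}_G(u)$, use a channel from $w_i$ to u.

Otherwise apply Lemma 3 to $w_i$ and u, then to the resulting node and u, and so on, until reaching a node $b\in\mathrm{An}_G(u)$. By (T), $F_i$ is heavy for $\mathrm{Pa}_K(b)$. Since b precedes v, the induction hypothesis lets b compute $g_i$. Then use a channel from b to u.

The values added by each recursive call are independent modulo all earlier keys. So all new values are jointly independent modulo the existing keys. ∎

**Constructing $P^*$.** For each x, y and S that are d-connected in K, choose an S-open walk from x to y, inside G if possible. By Lemma 2 we may require that every edge of the walk outside G point into a node v such that S is heavy for $\mathrm{Pa}_K(v)$.

Give each position of the walk a new bit, stored at its node. If no edge of the walk points into the position, the bit is a fair coin. Otherwise it is the sum of the bits at the one or two adjacent positions pointing into it.

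If one of these incoming edges is outside G, we also *mask* the bit. Let v be its node, and take a chain of width above k from $\mathrm{Pa}_K(v)$ to S. Create a key h on a subset of the last intersection $F_r\cap S$. Let v compute h by Lemma 7, and add h to the bit.

For every choice of tables, the resulting distribution $P^*$ factorizes according to K. On each walk, the two end bits, the collider bits and the masks sum to zero. The collider bits and masks are functions of the values of S. So the end bit of x is determined by the values of y and S. Flipping all coins of this walk flips that end bit and leaves the values of S unchanged, so the end bit is uniform given S. Hence I(x;y|S) ≥ 1 ≥ λ.

**Constructing P.** Replace every masked bit, and the first bit of every channel, by a fresh coin. Only edges of G are now used, so P factorizes according to G. Every d-connection of G has a walk without masks, which again gives one bit of information.

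The number of bits per node is at most some ν = ν(n). For $q\ge q_0=2^\nu$, take $m=\lfloor q/2^\nu\rfloor$ and embed the node values in {1,…,q}. Each configuration has probability at most $m^{-n}\le2^{(\nu+1)n}q^{-n}$. Thus both distributions belong to their classes when $B\ge B_0=2^{(\nu+1)n}$.

**Comparing the samples.** The labels have the same law in both experiments. With probability at least $1-2^nN^2/m^{k+1}$, no two cases have equal labels on any k+1 nodes. Condition on any such labels. Then no table entry is read by two cases, so all key values are independent coins. The masks and channel values are linearly independent sums of keys, so they too are independent coins. The conditional law of the sample is therefore exactly its law under P. ∎

## 4 CONSEQUENCES AND EXAMPLES

We keep the assumptions of the Theorem.

### 4.1 THE COST OF A STRUCTURAL CONCLUSION

Let Ψ be a property of DAGs that survives edge deletion. Examples are that x and y are non-adjacent, that x is not an ancestor of y, and that a given set d-separates x from y. Suppose every DAG in the pattern of G has Ψ.

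A test *certifies* Ψ at G if it accepts with probability at least 2/3 throughout $\mathcal M_q(G)$, and at most 1/3 throughout $\mathcal M_q(H)$ for every H lacking Ψ. It *identifies* G if the second requirement holds instead for every H not equivalent to G.

**Definition 5:** The *statistical resolution* of Ψ at G is the least k for which every DAG in the pattern of $G^{[k]}$ has Ψ. The statistical resolution of G is the least k for which $H^{[k]}\sim G^{[k]}$ implies H ~ G.

Both exist, because $H^{[n]}=H$ for every H.

**Corollary 1:** In either problem, let κ be the statistical resolution and $N^*$ the least sufficient sample size. Then $N^*=O(q^{\kappa+2})$. If κ ≥ 1, then also $N^*=\Omega(q^{\kappa/2})$.

**Proof:** For the upper bounds, use part (a) with k = κ. To certify Ψ, accept when all DAGs in the estimated pattern have Ψ. This is valid because H is a subgraph of $H^{[k]}$. To identify G, accept when the estimate is the pattern of $G^{[k]}$.

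For the lower bounds, let k = κ−1. In the first problem some DAG equivalent to $G^{[k]}$ lacks Ψ, and part (b) applies. In the second there is H ≁ G with $H^{[k]}\sim G^{[k]}$. If $G^{[k]}\not\sim G$, apply part (b) to G. Otherwise $H^{[k]}\sim G$, and we apply it to H. ∎

By Lemma 2, any such conclusion that follows from the CI statements of order at most k has statistical resolution at most k. In particular, the statistical resolution of a missing edge is at most its d-separation resolution.

### 4.2 STRUCTURES WITH AND WITHOUT THE CURSE

First let G consist of the d paths $u\to a_i\to v$. For k = d−1, adding the edge u→v gives a cover. Indeed, a light set misses some $a_i$, and any open walk from u can be prefixed by $a_i\leftarrow u$. By Proposition 2, certifying that u and v are non-adjacent takes $\Omega(q^{d/2})$ cases, whatever the method.

One more mediator on each path removes this cost.

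**Corollary 2:** Let G be obtained from any DAG, with parallel edges allowed, by replacing each edge x→y by a path x→s→a→y through two new nodes. Then G is identified among all DAGs from $O(q^4)$ cases.

**Proof:** Take k = 2. We first show that $G^{[2]}=G$. Otherwise, the first change made by Resolve would replace some $R=\mathrm{Pa}_G(v)$ by a proper extension Π, in an autonomous sub-structure C of G that excludes v. By Lemma 1(b), v is an original node, so R consists of a-nodes.

Each s-node of C is separated from all remaining nodes by its at most two neighbours. So Π contains no s-node. Now let S be the set of *all* s-nodes of C. It misses Π and meets each family at most once, so it is light, however large it is. Since $\mathrm{Con}_S(R)=R$, we get Π = R.

Next suppose $H^{[2]}\sim G$, and that H lacks an edge of $H^{[2]}$. This edge has an end of degree two whose other edge is of type x–s or s–a. Edges of these types belong to no V-structure, and the graph has no triangles. So in H that end is separated from all remaining nodes by its other neighbour. This is a separation of order one that fails in $H^{[2]}$, contrary to Lemma 2. Hence $H=H^{[2]}\sim G$, and Corollary 1 applies. ∎

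Consider the d paths $u\to s_i\to a_i\to v$. Adding u→v changes no d-separation of order below d, because a smaller condition set misses the interior of one path, which can replace the new edge in any walk. Every algorithm that uses only a CI oracle must therefore make a test of order at least d. By the first example, a general test of order d needs $\Omega(q^{d/2})$ cases. Nevertheless the whole structure is identified from $O(q^4)$ cases. Table 1 compares the two examples.

*Table 1. Certifying that u and v are non-adjacent*

| Structure | Parents of v | d-separation resolution of u, v | Cases needed |
|---|---|---|---|
| d paths u→a→v | d | d | $\Omega(q^{d/2})$ |
| d paths u→s→a→v | d | d | $O(q^4)$ |

### 4.3 CONTINUOUS VARIABLES

**Corollary 3:** In Definition 1, use instead densities on $[0,1]^V$ that are bounded by B and Λ-Lipschitz. After $B_0(n)$ is enlarged, the Theorem and Corollaries 1 and 2 hold with Λ in place of q.

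**Proof:** For part (a), divide each axis into q = ⌈Λ/ε⌉ equal bins. We claim that Proposition 1 holds for the binned distributions when ε is small enough. Otherwise take counterexamples with ε → 0. The binned densities and their marginals are uniformly within O(ε) of the original ones. So the factorization identities and the information bounds hold in the limit. This gives (L1)–(L3), which is all the proof uses.

For part (b), spread each of the q symbols over its own bin, using a rescaled Lipschitz bump that vanishes at the ends. This preserves factorization and conditional mutual information. The resulting density is bounded and O(q)-Lipschitz. ∎

## 5 DISCUSSION

A sample of size N reveals the pattern of $G^{[k]}$ for k up to about log N / log q. It cannot in general distinguish G from $G^{[k]}$ when k exceeds about twice that value. The lower bound applies to search-and-score as well as constraint-based methods.

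The result supports two design choices of RAI: completing ancestor sub-structures first, and tracking potential parents. It also shows that the size of a condition set can greatly overstate its statistical cost. Nodes that have been excluded as parents, and that lie outside the families chained to the potential parents, can be conditioned on without raising the exponent. Consequently, for general DAGs, structure learning can be far cheaper than a general-purpose CI test of the required order.

The results have four limitations.

1. They concern growth in q, or Λ, with n, B and λ fixed. The constant $c_1$ comes from a compactness argument and is not explicit.
2. The exponent is located between κ/2 and κ+2 but is not determined exactly.
3. The estimator is an exhaustive search, and we make no claim about run-time.
4. The upper bound uses the bounded density assumption. We do not know the corresponding characterization without it.
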